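\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{d_{\mathrm W}\bigl(\mathcal L(S_n/s_n),\mathrm N(0,1)\bigr)}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A short proof of R\"ollin's bound in the\\ mean martingale central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give an elementary proof of R\"ollin's Wasserstein bound for martingales whose total conditional variance is deterministic, with the constant $2$ in place of~$3$. Stein's method is replaced by the sum of two one-line estimates.
\end{abstract}

\section{Introduction}

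Consider real, square-integrable martingale differences $X_1,\dots,X_n$ with respect to a filtration $\F_0\subset\dots\subset\F_n$, and write $\E_k$ for conditional expectation given $\F_k$. Put
\[
  S_k=\sum_{i=1}^k X_i,\qquad
  \sigma_k^2=\E_{k-1}X_k^2,\qquad
  V_k^2=\sum_{i=1}^k\sigma_i^2,\qquad
  \rho_k^2=\sum_{i=k}^n\sigma_i^2,
\]
empty sums being zero, and suppose that $s_n^2=\E S_n^2$ is positive.

Rates of normal approximation for $S_n/s_n$ are a classical subject; see \citet{HH} and \citet{Bolthausen} for the Kolmogorov distance. Bolthausen made use of the condition
\begin{equation}\label{total}
  V_n^2=s_n^2\quad\text{almost surely},
\end{equation}
under which the variance $\rho_{k+1}^2$ that remains after step $k$ is already known at time $k-1$. Assuming \eqref{total}, \citet[Theorem~2.1]{Rollin} bounded the Wasserstein distance by
\begin{equation}\label{rollin}
  \dist\leq\frac{3}{s_n}\sum_{k=1}^n\E\frac{|X_k|^3}{\rho_k^2+a^2}+\frac{2a}{s_n},
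  \qquad a\geq0.
\end{equation}
For each term in the telescoping sum of \citet{Lindeberg}, his proof solves a Stein equation with random location and scale, and it quotes Stein's estimate for the second derivative of the solution. \citet{FanSu} extend this approach to lower moments, and \citet[Appendix~E.2]{ZR} recast it in terms of online optimisation. \citet{FKS} prove a multivariate $p$-Wasserstein version, with an unspecified constant, by Ornstein--Uhlenbeck interpolation and Hermite expansions; see also \citet{Bonis}.

The work closest to ours is that of \citet[Proposition~5.1]{DMR} and \citet[Proposition~13]{Guo}, who use Gaussian smoothing and Taylor's formula instead of Stein's equation. Under \eqref{total}, Guo's third-moment estimate has the form \eqref{rollin}, with unspecified constants and with $\rho_{k+1}^2$ in place of $\rho_k^2$. The index shifts because step $k$ is smoothed only by the steps after it. This is a real loss, as an example in Section~\ref{main} shows.

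We keep their telescoping sum and their Taylor estimate, and observe that one more line gives \eqref{rollin} in full. Let $D_k$ be the error at step $k$. Taylor's formula bounds $(\rho_{k+1}^2+a^2)|D_k|$ by a multiple of $\E_{k-1}|X_k|^3$. The Lipschitz property of the test function does the same for $\sigma_k^2|D_k|$. The two weights add up to $\rho_k^2+a^2$, so it suffices to add the inequalities. A related idea occurs in the proof of Proposition~2.1 of \citet{FKS}, where large increments are treated separately by a crude bound. Our argument needs neither that case distinction nor Stein's equation, and it quotes nothing beyond Taylor's formula and standard properties of conditional expectation.

\section{Main results}\label{main}

For integrable random variables $U$ and $W$, the Wasserstein distance $d_{\mathrm W}(\mathcal L(U),\mathcal L(W))$ is the supremum of $|\E h(U)-\E h(W)|$ over $1$-Lipschitz functions $h\colon\mathbb R\to\mathbb R$. Throughout, $Z$ is a standard normal variable independent of $\F_n$, its density is $\varphi$, and $0/0$ is read as~$0$.

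\begin{theorem}\label{thm1}
If $V_n^2=s_n^2$ almost surely and $a\geq0$, then
\begin{equation}\label{bound}
  \dist\leq\frac{2}{s_n}\sum_{k=1}^n\E\frac{|X_k|^3}{\rho_k^2+a^2}+\frac{2a}{s_n}.
\end{equation}
\end{theorem}

\begin{proof}
By monotone convergence we may take $a>0$. We may also suppose that every $\E|X_k|^3$ is finite, since $\rho_k\leq s_n$ makes the bound infinite otherwise. Put $\beta_k=\E_{k-1}|X_k|^3$, so that $\sigma_k^3\leq\beta_k$ by Jensen's inequality.

Let $h$ be $1$-Lipschitz. For $t>0$, the function $h_t(x)=\E h(x+tZ)$ is $1$-Lipschitz and satisfies $|h_t-h|\leq t$. Differentiating $h_t'(x)=t^{-1}\int h'(y)\varphi((y-x)/t)\,dy$ twice gives
\begin{equation}\label{third}
  t^2|h_t'''|\leq\int|\varphi''|=4\varphi(1)<1.
\end{equation}

Let $t_k=(\rho_{k+1}^2+a^2)^{1/2}$ for $0\leq k\leq n$. For $k\geq1$, the variable $t_k^2=s_n^2-V_k^2+a^2$ is $\F_{k-1}$-measurable, and $t_{k-1}^2=t_k^2+\sigma_k^2$. Since a sum of independent normal variables is normal,
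\begin{align*}
  D_k&:=\E_{k-1}\bigl\{h_{t_k}(S_k)-h_{t_{k-1}}(S_{k-1})\bigr\}\\
     &\phantom{:}=\E_{k-1}\bigl\{h_{t_k}(S_{k-1}+X_k)-h_{t_k}(S_{k-1}+\sigma_kZ)\bigr\}.
\end{align*}
Expand the last two terms about $S_{k-1}$. The terms of order at most two cancel, because $X_k$ and $\sigma_kZ$ have the same conditional mean and variance. By \eqref{third} and $\E|Z|^3<2$,
\begin{equation}\label{taylor}
  t_k^2|D_k|\leq\tfrac16\bigl(\beta_k+2\sigma_k^3\bigr)\leq\tfrac12\beta_k.
\end{equation}
On the other hand, $h_{t_k}$ is $1$-Lipschitz and $\E_{k-1}(X_k-\sigma_kZ)^2=2\sigma_k^2$, so
\begin{equation}\label{lip}
  \sigma_k^2|D_k|\leq\sigma_k^2\,\E_{k-1}|X_k-\sigma_kZ|\leq\sqrt2\,\sigma_k^3\leq\tfrac32\beta_k.
\end{equation}
Adding \eqref{taylor} and \eqref{lip} yields $(\rho_k^2+a^2)|D_k|\leq2\beta_k$.

The sum of the $\E D_k$ telescopes to $\E h_a(S_n)-h_{t_0}(0)=\E h_a(S_n)-\E h_a(s_nZ)$. As $|h_a-h|\leq a$ and $\rho_k$ is $\F_{k-1}$-measurable, we conclude that
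\begin{equation}\label{sum}
  |\E h(S_n)-\E h(s_nZ)|\leq\sum_{k=1}^n\E|D_k|+2a
  \leq2\sum_{k=1}^n\E\frac{|X_k|^3}{\rho_k^2+a^2}+2a.
\end{equation}
Take the supremum over $h$ and divide by $s_n$.
\end{proof}

To see what \eqref{lip} contributes, take an event $A\in\F_0$ of probability $n^{-1/2}$ and independent fair signs $\xi_1,\dots,\xi_n$, independent of $A$. On $A$, let $X_1=\dots=X_{n-1}=0$ and $X_n=\xi_n$. Off $A$, let $X_k=\xi_k/\sqrt n$ for all $k$. Then $V_n^2=1$, and \eqref{bound} with $a=0$ is at most $2(2+\log n)/\sqrt n$. With $\rho_{k+1}$ in place of $\rho_k$, the bound would be at least $n^{-1/2}a^{-2}+a\geq n^{-1/6}$ for every $a>0$, and infinite for $a=0$.

The constant $2$ is not optimal. \citet{Goldstein} proved that a sum of independent centred variables $Y_i$ with total variance $v$ is within Wasserstein distance $v^{-1}\sum_i\E|Y_i|^3$ of $\mathrm N(0,v)$. Applied conditionally to $X_k$ and $m$ normal summands of variance $t_k^2/m$, this gives $(\rho_k^2+a^2)|D_k|\leq\beta_k$ as $m\to\infty$. That theorem rests on Stein's method, however, and we do not use it.

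One can also use \eqref{taylor} and \eqref{lip} separately. This lowers the coefficient of $\log n$ in Corollary~2.2 of \citet{Rollin} from $3$ to $1/2$.

\begin{corollary}
If \eqref{total} holds, and if $\sigma_k^2\geq\alpha>0$ almost surely and $\E|X_k|^3\leq\gamma<\infty$ for all $k$, then
\[
  \dist\leq\frac{\gamma\,(2+\frac12\log n)}{\alpha^{3/2}\sqrt n}.
\]
\end{corollary}

\begin{proof}
By \eqref{lip}, $\E|D_n|\leq3\gamma/(2\alpha)$. For $k<n$ we have $t_k^2\geq(n-k)\alpha$, so \eqref{taylor} gives $\E|D_k|\leq\gamma/(2\alpha(n-k))$. Insert these bounds into the first inequality of \eqref{sum}, let $a\to0$, and use $s_n^2\geq n\alpha$.
\end{proof}

The next bound allows the conditional variances to vanish. Its order is known from \citet[Corollary~2.6]{FanSu}, and a similar logarithmic summation is used by \citet{DMR}.

\begin{corollary}
If \eqref{total} holds, and if there is a constant $\delta>0$ with $\E_{k-1}|X_k|^3\leq\delta\sigma_k^2$ almost surely for all $k$, then
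\[
  \dist\leq\frac{2\delta}{s_n}\Bigl(1+\log\bigl(1+s_n^2/\delta^2\bigr)\Bigr).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm1} with $a=\delta$. Since $1-x\leq-\log x$ for $x>0$,
\[
  \sum_{k=1}^n\frac{\beta_k}{\rho_k^2+a^2}
  \leq\delta\sum_{k=1}^n\Bigl(1-\frac{t_k^2}{t_{k-1}^2}\Bigr)
  \leq\delta\log\frac{t_0^2}{t_n^2}
  =\delta\log\bigl(1+s_n^2/\delta^2\bigr).\qedhere
\]
\end{proof}

Finally, the same addition works without \eqref{total} if we smooth with the deterministic variances $\bar\sigma_k^2=\E\sigma_k^2$ and $\bar\rho_k^2=\E\rho_k^2$. This gives a counterpart of R\"ollin's Theorem~2.5. His preprint has no square root in the second denominator below. We do not claim that form, which is not invariant under rescaling; the root also appears in \citet[Theorem~2.4]{FanSu}.

\begin{theorem}
If $\E|X_k|^3<\infty$ for all $k$ and $a\geq0$, then
\[
  \dist\leq\frac1{s_n}\sum_{k=1}^n
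  \biggl(\frac{2\,\E|X_k|^3}{\bar\rho_k^2+a^2}
  +\frac{\E|\sigma_k^2-\bar\sigma_k^2|}{2(\bar\rho_k^2+a^2)^{1/2}}\biggr)+\frac{2a}{s_n}.
\]
\end{theorem}

\begin{proof}
Again take $a>0$ and a $1$-Lipschitz function $h$, but now let $t_k=(\bar\rho_{k+1}^2+a^2)^{1/2}$. The numbers
\[
  d_k=\E\bigl\{h_{t_k}(S_{k-1}+X_k)-h_{t_k}(S_{k-1}+\bar\sigma_kZ)\bigr\}
\]
sum to $\E h_a(S_n)-\E h_a(s_nZ)$. In Taylor's formula the linear terms have mean zero, and the quadratic terms leave $\frac12\E\{h_{t_k}''(S_{k-1})(\sigma_k^2-\bar\sigma_k^2)\}$. Since $t|h_t''|\leq\int|\varphi'|<1$ and $\bar\sigma_k^3\leq\E|X_k|^3$, the estimates \eqref{taylor} and \eqref{lip} become
\[
  t_k^2|d_k|\leq\tfrac12\E|X_k|^3+\tfrac12t_k\,\E|\sigma_k^2-\bar\sigma_k^2|,
  \qquad
  \bar\sigma_k^2|d_k|\leq\tfrac32\E|X_k|^3.
\]
Add them, divide by $t_{k-1}^2=\bar\rho_k^2+a^2$, use $t_k\leq t_{k-1}$, and finish as in \eqref{sum}.
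\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bolthausen(1982)]{Bolthausen}
E.~Bolthausen (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} \textbf{10}, 672--688.

\bibitem[Bonis(2026)]{Bonis}
T.~Bonis (2026). Wasserstein rates in the multivariate martingale central limit theorem. arXiv:2612.18228.

\bibitem[Dedecker, Merlev\`ede and Rio(2021)]{DMR}
J.~Dedecker, F.~Merlev\`ede and E.~Rio (2021). Rates of convergence in the central limit theorem for martingales in the non stationary setting. arXiv:2101.06956.

\bibitem[Fan and Su(2023)]{FanSu}
X.~Fan and Z.~Su (2023). Rates of convergence in the distances of Kolmogorov and Wasserstein for standardized martingales. arXiv:2309.08189.

\bibitem[Fang, Koike and Su(2026)]{FKS}
X.~Fang, Y.~Koike and Z.-Y.~Su (2026). Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.

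\bibitem[Goldstein(2010)]{Goldstein}
L.~Goldstein (2010). Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} \textbf{38}, 1672--1689. arXiv:0906.5145.

\bibitem[Guo(2024)]{Guo}
X.~Guo (2024). On the rate of convergence of the martingale central limit theorem in Wasserstein distances. arXiv:2407.16980.

\bibitem[Hall and Heyde(1980)]{HH}
P.~Hall and C.~C.~Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press, New York.

\bibitem[Lindeberg(1922)]{Lindeberg}
J.~W.~Lindeberg (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} \textbf{15}, 211--225.

\bibitem[R\"ollin(2018)]{Rollin}
A.~R\"ollin (2018). On quantitative bounds in the mean martingale central limit theorem. \emph{Statist. Probab. Lett.} \textbf{138}, 171--176. arXiv:1710.09115.

\bibitem[Zhang and Ramdas(2026)]{ZR}
Z.~Zhang and A.~Ramdas (2026). Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545.

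\end{thebibliography}

\end{document}
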